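# Matching Pursuit Expansions: Sharp Bounds on Sub-Sums and Changes of Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallat and Zhang proved that a matching pursuit with a fixed optimality factor $0<\alpha\le 1$ expands the projection of a signal $f$ on the closed span of the dictionary into a convergent series. We strengthen this theorem under the same hypotheses. Any $K$ blocks of consecutive terms, with indexes in $[n,m)$, have a sum whose squared norm is at most $\frac{8K}{\alpha}\left(\frac{m-n}{m}\right)^{\alpha/2}\|f\|^2$. In the worst case over dictionaries and signals, this is sharp for all $n<m$ and $K\le m-n$, up to a constant that depends only on $\alpha$. We derive how far the terms can be moved. For a non-decreasing sequence $d_n$, all permutations with $|\sigma(n)-n|\le d_n$ preserve the sum of all such expansions if and only if $d_n=O(n^{\alpha/(2+\alpha)})$. Sorting the terms by decreasing amplitude can make the series diverge, even for $\alpha=1$.

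## 1 Introduction

A text that has been revised many times can be recovered from the list of its corrections, provided that they are read in a suitable order. Some corrections only repair the side effects of earlier ones, and make no sense in isolation. A matching pursuit describes a signal by a list of this kind. Each iteration subtracts one waveform of a redundant dictionary, and may create components that later iterations must remove. When the list is sorted, truncated or sent in packets, these cancellations can be lost.

The convergence theorem of Mallat and Zhang [7] guarantees reconstruction when the terms are added in the order of their selection. It does not bound the sum of a part of the list, and it does not cover other orders. Section 2 recalls this theorem and the work that followed it.

In section 3, we bound the sum of a set of terms by the number of blocks that it contains and the relative length of the window where it lies. The bound holds for every signal, dictionary and fixed optimality factor $\alpha$, and it implies the convergence theorem. We construct dictionaries for which it is reached, up to a constant that depends on $\alpha$.

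Section 4 applies these estimates to reorderings. For classes of permutations defined by monotone bounds on their displacements and numbers of gaps, we obtain a necessary and sufficient condition for reconstruction in all dictionaries. When each iteration selects a best waveform, displacements of order $n^{1/3}$ at position $n$ are always harmless, and no larger order is. The three theorems are proved in the appendices.

### Notations

The space $\mathbf H$ is a real or complex Hilbert space. A dictionary is a family $\mathcal D=(g_\gamma)_{\gamma\in\Gamma}$ of unit vectors. Its closed span is $\mathbf V$, the orthogonal complement of $\mathbf V$ is $\mathbf W$, and $P_{\mathbf V}$, $P_{\mathbf W}$ are the orthogonal projectors. The seminorm

$$|x|_{\mathcal D}=\sup_{\gamma\in\Gamma}|\langle x,g_\gamma\rangle|$$

vanishes exactly on $\mathbf W$. We write $\mathbb N=\{0,1,\dots\}$. A *block* is a set $[n,m)=\{n,\dots,m-1\}$ of consecutive integers.

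## 2 Matching Pursuit Expansions

Let $f\in\mathbf H$, $R^0f=f$ and $0<\alpha\le1$. A matching pursuit with optimality factor $\alpha$ selects at iteration $n$ a vector such that

$$|\langle R^nf,g_{\gamma_n}\rangle|\ge\alpha\,|R^nf|_{\mathcal D},\tag{1}$$

and sets

$$h_n=\langle R^nf,g_{\gamma_n}\rangle g_{\gamma_n},\qquad R^{n+1}f=R^nf-h_n .$$

For $\alpha=1$, we suppose that the supremum is reached. As is usual for weak greedy algorithms, any sequence of selections that satisfies (1) is allowed, whether or not it comes from a choice function as in [7].

Let $a_n=\|h_n\|$. The definition gives

$$\langle R^nf,h_n\rangle=a_n^2,\qquad |R^nf|_{\mathcal D}\le \frac{a_n}{\alpha},\qquad |\langle x,h_n\rangle|\le a_n|x|_{\mathcal D}\quad(x\in\mathbf H),\tag{2}$$

and hence the energy identity

$$\|R^nf\|^2-\|R^mf\|^2=\sum_{k=n}^{m-1}a_k^2 .\tag{3}$$

Theorem 1 of [7], which adapts a proof of Jones [4], states that

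$$\lim_{n\to\infty}R^nf=P_{\mathbf W}f,\qquad P_{\mathbf V}f=\sum_{n=0}^{\infty}h_n,\qquad \|P_{\mathbf V}f\|^2=\sum_{n=0}^\infty a_n^2 .\tag{4}$$

This result has been developed in two main directions. When the factor $\alpha$ varies with $n$, Temlyakov [12] characterized the sequences of factors that guarantee convergence, and Novikov [8] put the criterion in closed form. When $f$ lies in the closed symmetric convex hull of the dictionary, DeVore and Temlyakov [2] proved that the residues decay like a power of $n$. For $\alpha=1$, the best exponent was found by Sil'nichenko [10] and proved optimal by Klusowski and Siegel [5]. Recent estimates for variable factors are given by Spivak and Temlyakov [11].

All these results concern the partial sums in their natural order. We study other sums of the same terms, with a fixed $\alpha$ and no assumption on $f$.

## 3 Sub-Sums of a Structure Book

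The list of selected indexes and inner products is called a structure book in [7]. Suppose that we keep only the entries whose iteration numbers belong to a finite set $A$. In an orthonormal basis, the squared norm of their sum is $\sum_{k\in A}a_k^2$. The following theorem replaces this identity for an arbitrary dictionary.

**Theorem 1.** *Consider any matching pursuit of $f\in\mathbf H$ with optimality factor $0<\alpha\le1$. Let $0\le n<m$, and let $A\subset[n,m)$ be a union of at most $K$ blocks. Then*

$$\Big\|\sum_{k\in A}h_k\Big\|^2\ \le\ \frac{4K}{\alpha}\sum_{k\in A}a_k^2\ \le\ \frac{8K}{\alpha}\Big(\frac{m-n}{m}\Big)^{\alpha/2}\|P_{\mathbf V}f\|^2 .\tag{5}$$

Appendix A proves this theorem. For a single block, the first inequality reads

$$\|R^nf-R^mf\|^2\le\frac4\alpha\big(\|R^nf\|^2-\|R^mf\|^2\big).\tag{6}$$

The residues therefore form a Cauchy sequence. Since $a_n\to0$, (2) shows that their limit belongs to $\mathbf W$. This limit differs from $f$ by a vector of $\mathbf V$, so we recover (4).

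Inequality (6) also shows that the residues have a finite quadratic variation. For any $n_0<n_1<\cdots$,

$$\sum_i\|R^{n_{i+1}}f-R^{n_i}f\|^2\le\frac4\alpha\|P_{\mathbf V}f\|^2 .$$

The convergence in (4) can be arbitrarily slow, even in an orthonormal basis. Nevertheless, the residue makes at most $4/(\alpha\epsilon^2)$ successive jumps larger than $\epsilon\|f\|$. An inequality of the form (6) was proved by Sakai [9] for quasi-periodic products of finitely many projectors, with a constant that depends on the quasi-period. Here the constant depends only on $\alpha$.

The second inequality of (5) prevents the energy from concentrating in a short window after many iterations. For a single term, it gives $a_n\le\sqrt2\,(n+1)^{-\alpha/4}\|f\|$, which is related to last-iterate estimates in optimization. Tsipory et al. [13] bound by $O(n^{-1/3})$ the mean squared residual of exact greedy projections on finitely many subspaces. For $\alpha=1$, a pursuit is the subgradient method with Polyak's step applied to $|\cdot|_{\mathcal D}$, and the exponent $1/4$ appears in a preprint of Zamani and Glineur [15] on that method. We claim no novelty for this special case, and our proofs use neither result.

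The bound (5) combines a loss of cancellation, measured by $K$, with a concentration of energy in the window. The next theorem shows that a single pursuit can be extremal for both effects.

**Theorem 2.** *For each $0<\alpha\le1$, there is a constant $c_\alpha>0$ with the following property. Let $0\le n<m$ and $1\le K\le m-n$ be integers. There exist a finite dictionary in a real finite dimensional space, a vector $f\ne0$, a matching pursuit of $f$ with factor $\alpha$, and a union $A\subset[n,m)$ of at most $K$ blocks, such that*

$$\Big\|\sum_{k\in A}h_k\Big\|^2\ge c_\alpha K\Big(\frac{m-n}{m}\Big)^{\alpha/2}\|f\|^2 .\tag{7}$$

*Moreover, $0<a_0\le a_k$ for $0\le k<m$.*

The construction is in Appendix B. The amplitudes grow like a negative power of the time that remains. In the last window, the residue also oscillates along one fixed direction, and $A$ retains one half of each oscillation. The same construction shows that $4/\alpha$ cannot be replaced by $1/(6\alpha)$ in (6).

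## 4 Reordering a Structure Book

It is remarked in [7] that the reconstruction does not depend on how the structure book is ordered. This is clear for a finite book. For an infinite book it can fail, even for the natural order of decreasing amplitudes.

**Proposition 1.** *There exist a dictionary and a vector $f$ whose matching pursuit expansion with $\alpha=1$ has unbounded partial sums once its terms are sorted by decreasing norm.*

*Proof.* Let $v$ and $p_i,q_i,e_i$, for $1\le i\le T$, be orthonormal. Set

$$x_i=2p_i+2q_i-3e_i-v,\qquad y_i=3q_i+3e_i+v,\qquad z_i=2p_i .$$

These vectors have norms $\sqrt{18}$, $\sqrt{19}$ and $2$. We normalize them to form a dictionary, and decompose

$$F_T=\sum_i(x_i+y_i+z_i)=\sum_i(4p_i+5q_i).$$

The following table gives the inner products that occur.

| Coordinates of the residue on $(p_i,q_i,e_i,v)$ | Products with $x_i,y_i,z_i$ | Largest normalized product |
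|---|---|---|
| $(4,5,0,0)$ | $18,\ 15,\ 8$ | $\sqrt{18}$, for $x_i$ |
| $(2,0,0,0)$ | $4,\ 0,\ 4$ | $2$, for $z_i$ |
| $(2,3,3,1)$ | $0,\ 19,\ 4$ | $\sqrt{19}$, for $y_i$ |
| $(4,5,0,1)$ | $17,\ 16,\ 8$ | $17/\sqrt{18}$, for $x_i$ |
| $(2,0,0,1)$ | $3,\ 1,\ 4$ | $2$, for $z_i$ |

The pursuit thus subtracts $x_i$ and then $y_i$, for each $i$ in turn. It then subtracts all the $z_i$ and reaches $0$.

Take orthogonal copies of this construction with $T=4^j$, $j\ge1$, and the union of their dictionaries. Let $f=\sum_j3^{-j}F_{4^j}$, so that $\|f\|^2=41\sum_j(4/9)^j<\infty$. Since $\sqrt{19}/3<2$, the pursuit completes each copy before starting the next. For the same reason, the $4^j$ terms $3^{-j}y_i$ of copy $j$ are consecutive in the sorted series. Their sum has coordinate $(4/3)^j$ on the vector $v$ of that copy. ∎

We must therefore limit the reordering. Let $\sigma$ be a permutation of $\mathbb N$ and $S_n=\{\sigma(0),\dots,\sigma(n)\}$. A *gap* of $S_n$ is a maximal block of $[0,\max S_n)\setminus S_n$. We say that $\sigma$ is *of type $(d,K)$* if, for all $n$,

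$$|\sigma(n)-n|\le d_n\qquad\text{and}\qquad S_n\text{ has at most }K_n\text{ gaps}.$$

By a classical theorem of Agnew [1], a permutation preserves the sums of all convergent numerical series exactly when the number of gaps stays bounded. A matching pursuit allows this number to grow like a power of $n$.

**Theorem 3.** *Let $0<\alpha\le1$, and let $(d_n)$ and $(K_n)$ be non-decreasing sequences of positive integers. If*

$$\sup_{n}\ K_n\Big(\frac{d_n}{n+1}\Big)^{\alpha/2}<\infty,\tag{8}$$

*then every matching pursuit with factor $\alpha$ and every permutation $\sigma$ of type $(d,K)$ satisfy*

$$P_{\mathbf V}f=\sum_{n=0}^\infty h_{\sigma(n)} .\tag{9}$$

*Conversely, suppose that (8) fails and that $K_n\le d_n\le n+1$ for all $n$. Then there exist a countable dictionary, a matching pursuit with factor $\alpha$ and a permutation of type $(d,K)$ for which the series in (9) has unbounded partial sums.*

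The proof is in Appendix C. If we only constrain the displacements, we obtain a single critical exponent.

**Corollary 1.** *Let $0<\alpha\le 1$, and let $(d_n)$ be a non-decreasing sequence of positive integers. Equation (9) holds for all matching pursuits with factor $\alpha$ and all permutations with $|\sigma(n)-n|\le d_n$ if and only if*

$$d_n=O\big(n^{\alpha/(2+\alpha)}\big).\tag{10}$$

*Proof.* The set $S_n$ has $n+1$ elements, none larger than $n+d_n$, so it has at most $d_n$ gaps. The permutations considered are therefore those of type $(d,d)$, and for $K_n=d_n$ condition (8) is equivalent to (10). If (10) fails, it also fails for $\min(d_n,n+1)$, to which the converse part of Theorem 3 applies. ∎

Convergence and square summability alone would allow only bounded displacements. Indeed, suppose that $d_n\to\infty$. For each $j$, place far enough in a numerical series a block of $2j^4$ alternating terms $\pm j^{-3}$. The series converges and its terms are square summable, but grouping the positive terms of block $j$ produces a sum equal to $j$. The power in (10) thus comes from the selection rule (1).

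## 5 Conclusion

With a fixed optimality factor, the greedy selection gives more than convergence. It bounds the quadratic variation of the residues and the sum of any family of blocks, uniformly over signals and dictionaries. This determines which monotone bounds on displacements are compatible with reconstruction.

Our criterion concerns classes of permutations, and does not characterize each individual permutation. The dictionaries that reach the bounds are built for this purpose. We do not know whether time-frequency dictionaries allow larger reorderings.

## Appendix A: Proof of Theorem 1

As in the argument of Jones [4], the first lemma compares two residues with a third one whose amplitude is small. Choosing this residue inside the block gives a quantitative estimate.

**Lemma 1.** *For $n<m$, we have $\|R^nf-R^mf\|^2\le\frac4\alpha\sum_{k=n}^{m-1}a_k^2$.*

*Proof.* Let $q\in[n,m)$ minimize $a_q$. By (2), for all $k\in[n,m)$,

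$$|\langle R^qf,h_k\rangle|\le\frac{a_qa_k}{\alpha}\le\frac{a_k^2}{\alpha}.$$

Let $E_1=\sum_{n\le k<q}a_k^2$ and $E_2=\sum_{q\le k<m}a_k^2$. With (3), we obtain

$$\|R^nf-R^qf\|^2=E_1-2\,\mathrm{Re}\sum_{n\le k<q}\langle R^qf,h_k\rangle\le\Big(\frac2\alpha+1\Big)E_1,$$

$$\|R^qf-R^mf\|^2=-E_2+2\,\mathrm{Re}\sum_{q\le k<m}\langle R^qf,h_k\rangle\le\Big(\frac2\alpha-1\Big)E_2 .$$

The triangle and Cauchy–Schwarz inequalities give $\|R^nf-R^mf\|^2\le\frac4\alpha(E_1+E_2)$. ∎

We apply Lemma 1 to each maximal block of $A$. Another use of the Cauchy–Schwarz inequality proves the first inequality of (5).

For the second one, define for $p>0$

$$\Phi_p(x)=\inf_{z\in\mathbf H}\big(\|x-z\|^2+p\,|z|_{\mathcal D}^2\big).$$

This is a quadratic $K$-functional, or Moreau envelope. In the next proof, the comparison point $z$ is moved towards the current residue. This device comes from the analysis of subgradient methods by Zamani and Glineur [14].

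**Lemma 2.** *For $p>4$ and $k\ge0$,*

$$\Phi_{p-4}(R^{k+1}f)\le\Big(1-\frac\alpha p\Big)^2\Phi_p(R^kf).$$

*Proof.* Write $r=R^kf$, $h=h_k$, $a=a_k$ and $\theta=1-\alpha/p$. Given $z\in\mathbf H$, let $z'=\theta z+(1-\theta)r$ and $\xi=\theta|z|_{\mathcal D}$. By (2),

$$|z'|_{\mathcal D}\le\xi+\frac ap .$$

Since $R^{k+1}f-z'=\theta(r-z)-h$ and $2\theta-1\ge1-2/p$, (2) also gives

$$\|R^{k+1}f-z'\|^2\le\theta^2\|r-z\|^2-\Big(1-\frac2p\Big)a^2+2a\xi .$$

We now use the identity

$$-\Big(1-\frac2p\Big)a^2+2a\xi+(p-4)\Big(\xi+\frac ap\Big)^2=p\xi^2-\Big(2\xi-\Big(1-\frac2p\Big)a\Big)^2-\frac{a^2}{p}.$$

It implies

$$\|R^{k+1}f-z'\|^2+(p-4)|z'|_{\mathcal D}^2\le\theta^2\big(\|r-z\|^2+p|z|_{\mathcal D}^2\big).$$

Taking the infimum over $z$ proves the lemma. ∎

Let $L=m-n$. For any fixed $z$,

$$\|R^{k+1}f-z\|^2-\|R^kf-z\|^2=-a_k^2+2\,\mathrm{Re}\langle z,h_k\rangle\le-\tfrac34a_k^2+4|z|_{\mathcal D}^2 .$$

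Summing over $[n,m)$ and taking the infimum over $z$, we get

$$\sum_{k=n}^{m-1}a_k^2\le\frac43\,\Phi_{4L}(R^nf).$$

Apply Lemma 2 for $0\le k<n$ with $p=4(m-k)$. The choice $z=P_{\mathbf W}f$ shows that $\Phi_{4m}(f)\le\|P_{\mathbf V}f\|^2$. Hence

$$\Phi_{4L}(R^nf)\le\prod_{j=L+1}^m\Big(1-\frac{\alpha}{4j}\Big)^2\|P_{\mathbf V}f\|^2\le\Big(\frac{L+1}{m+1}\Big)^{\alpha/2}\|P_{\mathbf V}f\|^2 .$$

Since $(L+1)/(m+1)\le2L/m$ and $\frac43\sqrt2<2$,

$$\sum_{k=n}^{m-1}a_k^2\le2\Big(\frac Lm\Big)^{\alpha/2}\|P_{\mathbf V}f\|^2 .$$

This proves the second inequality of (5). ∎

## Appendix B: Proof of Theorem 2

We prescribe the residues, and take their normalized differences as the dictionary. Building a dictionary around a prescribed pursuit is the method of Livshitz and Temlyakov [6], also used in [5]. Their amplitudes decrease, whereas ours must grow. Adversarial growth over the last iterations also underlies the lower bounds of Harvey et al. [3] for subgradient descent.

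**Parameters.** Let

$$\kappa=\frac\alpha2,\qquad\beta=\frac{1-\kappa}{2},\qquad\varepsilon=\frac{\alpha}{16},\qquad J=\Big\lceil\frac4\alpha\Big\rceil ,$$

so that $\frac14\le\beta<\frac12$. Take integers $L\ge2$, $N\ge2L$ and $1\le K\le L/2$, and a number $0<\delta\le1$. All constants in $O(\cdot)$ depend only on $\alpha$.

For integers $s\ge L$, set

$$\varepsilon_s=\frac{\varepsilon L}{s},\qquad\kappa_s=\kappa+\varepsilon_s,\qquad\beta_s=\beta-\varepsilon_s .$$

Then $0<\kappa_s<1$, $0<\beta_s<\frac12$ and $1-\kappa_s-\beta_s=\beta$. The quantity

$$Q_s=1-\kappa_s^2-2\beta_s=\alpha\beta+4\beta\varepsilon_s-\varepsilon_s^2$$

satisfies

$$\alpha\beta+3\beta\varepsilon_s\le Q_s\le\tfrac54\alpha\beta .\tag{11}$$

Define a decreasing sequence by $u_L=1$ and

$$u_{s-1}=\Big(1+\frac{\beta_s}{s-1}\Big)u_s\qquad(s>L).$$

If $s,s'\ge L$ and $|s'-s|\le J$, then $u_{s'}=u_s(1+O(1/s))$ and $\varepsilon_{s'}=\varepsilon_s+O(1/s)$. The inequalities $x-x^2/2\le\log(1+x)\le x$ give

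$$\log\frac1{u_{2L}}\le\frac12,\qquad\log\frac1{u_N}\ge\beta\log\frac NL-\varepsilon-\frac14 .$$

Therefore

$$\tfrac12\le u_s\le1\quad(L\le s\le2L),\qquad u_N\le2(L/N)^\beta .\tag{12}$$

**The main component.** For $L\le s\le N$, define $\rho_s\in\mathbb R^{N+J}$ by

$$\rho_s(i)=\begin{cases}u_s,&1\le i\le s,\\[3pt] u_i\Big[\kappa_i+(1-\kappa_i)\max\Big(0,1-\dfrac{i-s}{J}\Big)\Big],&s<i\le N+J.\end{cases}$$

Since $u_i$ and $\kappa_i$ decrease, $\rho_s(i)$ is positive and non-increasing in $i$. For $s>L$, the difference $\Delta_s=\rho_s-\rho_{s-1}$ is

$$\Delta_s(i)=\begin{cases}-\beta_su_s/(s-1),&i<s,\\ (1-\kappa_i)u_i/J,&s\le i<s+J,\\ 0,&i\ge s+J.\end{cases}$$

Let $y$ be any non-negative, non-increasing vector. Denote by $y^-$ and $y^+$ its averages over $[1,s)$ and $[s,s+J)$. Then

$$\langle y,\Delta_s\rangle=u_s\Big((1-\kappa_s)y^+-\beta_sy^-+O\big(y(1)/s\big)\Big).\tag{13}$$

Since $0\le y^+\le y^-\le y(1)$, the number $(1-\kappa_s)y^+-\beta_sy^-$ lies between $-\beta y(1)$ and $\beta y(1)$. Hence, for all $L\le t\le N$,

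$$|\langle\rho_t,\Delta_s\rangle|\le\big(\beta+O(1/s)\big)u_tu_s .\tag{14}$$

For $y=\rho_s$ and $y=\rho_{s-1}$, we have $y^-=u_s(1+O(1/s))$ and

$$y^+=u_s\Big(\kappa_s+(1-\kappa_s)\frac{J\pm1}{2J}+O(1/s)\Big),$$

with the sign $+$ for $\rho_s$ and $-$ for $\rho_{s-1}$. Let $\mu_s=(1-\kappa_s)^2/(2J)$, so that $0\le\mu_s\le2\beta^2/J\le\alpha\beta/4$. Equation (13) gives

$$\langle\rho_s,\Delta_s\rangle=u_s^2\Big(\frac{Q_s}2+\mu_s+O(1/s)\Big),\qquad\langle\rho_{s-1},\Delta_s\rangle=u_s^2\Big(\frac{Q_s}2-\mu_s+O(1/s)\Big).\tag{15}$$

**The oscillation.** Let $\ell=\lfloor L/(2K)\rfloor\ge L/(4K)$. Start from $w_L=0$. Let $w_s-w_{s-1}=\delta/\sqrt\ell$ for the first $\ell$ values of $s>L$, and $w_s-w_{s-1}=-\delta/\sqrt\ell$ for the next $\ell$ values. Use this pattern $K$ times in all, and set $w_s=0$ for $s\ge L+2K\ell$.

We have $0\le w_t\le\delta\sqrt\ell$. The product $|w_t(w_s-w_{s-1})|$ is thus at most $\delta^2$, and it vanishes unless $s,t\le2L$. By (12), it is at most $8\delta^2u_tu_sL/s$.

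Add a new orthogonal unit vector $v$, and set

$$x_s=\rho_s+w_sv,\qquad X_s=x_s-x_{s-1},\qquad E_s^+=\langle x_s,X_s\rangle,\qquad E_s^-=\langle x_{s-1},X_s\rangle .$$

With $\eta_s=(1+\delta^2L)/s$, equations (14) and (15) yield

$$|\langle x_t,X_s\rangle|\le\big(\beta+O(\eta_s)\big)u_tu_s,\tag{16}$$

$$E_s^\pm=u_s^2\Big(\frac{Q_s}{2}\pm\mu_s+O(\eta_s)\Big),\tag{17}$$

$$E_s^++E_{s+1}^-=u_s^2\big(Q_s+O(\eta_s)\big)\qquad(L<s<N).\tag{18}$$

The ratio $\eta_s/\varepsilon_s=(L^{-1}+\delta^2)/\varepsilon$ does not depend on $s$. We can therefore fix $\delta>0$ and $L_0\ge2$, depending only on $\alpha$, so that for $L\ge L_0$ each error term in (16)–(18) has modulus at most $\beta\varepsilon_s/2\le\alpha\beta/32$. We now suppose that $L\ge L_0$.

Let $B_s=\sqrt{\alpha\beta}\,(1+\varepsilon_s)u_s$. This sequence decreases, and $B_s^2\le(\alpha\beta+\frac52\beta\varepsilon_s)u_s^2$. From (11) and (16)–(18), we obtain

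$$|\langle x_t,X_s\rangle|\le\frac{B_tB_s}{\alpha},\tag{19}$$

$$0<E_s^\pm\le\Big(\frac58+\frac14+\frac1{32}\Big)\alpha\beta u_s^2\le B_s^2,\tag{20}$$

$$B_s^2\le E_s^++E_{s+1}^-\le\alpha u_s^2\qquad(L<s<N).\tag{21}$$

**The pursuit.** A last correction makes each step an exact orthogonal projection. Add new orthonormal vectors $e_L,\dots,e_N$, orthogonal to all the previous ones. By (20), we can define $\tau_s\ge0$ by

$$\tau_s^2=E_{s+1}^-\quad(L\le s<N),\qquad\tau_N^2=B_N^2-E_N^+ .$$

Let $r_s=x_s+\tau_se_s$. For $L<s\le N$,

$$\langle r_{s-1},r_s-r_{s-1}\rangle=E_s^--\tau_{s-1}^2=0 .$$

Consequently $b_s=\|r_s-r_{s-1}\|$ satisfies

$$b_s^2=\langle r_s,r_s-r_{s-1}\rangle=E_s^++\tau_s^2\ge B_s^2,$$

with equality for $s=N$.

The dictionary consists of the vectors $g_s=(r_s-r_{s-1})/b_s$, for $L<s\le N$. We have $\langle r_s,g_s\rangle=b_s$ and $\langle r_{s-1},g_s\rangle=0$. For $L<t\le N$ and $t\notin\{s-1,s\}$, (19) gives

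$$|\langle r_t,g_s\rangle|=\frac{|\langle x_t,X_s\rangle|}{b_s}\le\frac{b_t}{\alpha}.$$

Thus $g_t$ satisfies (1) for the residue $r_t$, and its selection produces $r_{t-1}$. With $f=r_N$, we obtain a pursuit such that

$$R^kf=r_{N-k}\qquad(0\le k\le N-L).$$

We continue it by selecting best vectors. For $k<N-L$, its amplitudes satisfy $a_k\ge B_{N-k}\ge B_N=a_0>0$. Since $w_N=0$ and $1-2\beta=\alpha/2$, (12) gives

$$\|f\|^2\le(N+J)u_N^2+B_N^2=O\big(L\,(N/L)^{\alpha/2}\big).\tag{22}$$

**The lower bound.** Suppose first that $m-n\ge L_0$ and $K\le(m-n)/2$. Take $L=m-n$ and $N=m+L$, so that $2L\le N\le2m$. Let $A$ be the set of all $N-s$ such that $w_s>w_{s-1}$. It is a union of $K$ blocks in $[n,m)$, and

$$\Big\|\sum_{k\in A}h_k\Big\|^2\ge\Big\langle\sum_{k\in A}h_k,v\Big\rangle^2=\delta^2K^2\ell\ge\frac{\delta^2KL}{4}.$$

Together with (22), this proves (7).

The remaining cases only change the constant.

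- If $m-n\ge L_0$ and $K>(m-n)/2$, we use $\lfloor(m-n)/2\rfloor\ge K/3$ blocks.
- If $m-n<L_0\le m$, we use the construction with $L=L_0$, $N=m+L_0$ and one oscillation, and take $A=\{m-1\}$. Then $a_{m-1}^2\ge\alpha\beta/4$ and $\|f\|^2=O(m^{\alpha/2})$, while $K(m-n)^{\alpha/2}\le L_0^2$.
- If $m<L_0$, we take for $\mathcal D$ an orthonormal basis of $\mathbb R^m$, for $f$ the sum of its vectors, and $A=\{m-1\}$.

This proves Theorem 2. ∎

**The constant in (6).** Take $N=2L$ and $L'=\lfloor\sqrt L\rfloor$, and let $L\to\infty$. Uniformly for $L+J\le i\le L+L'$,

$$\rho_{L+L'}(i)-\rho_L(i)=u_{L+L'}-\kappa_iu_i\longrightarrow1-\kappa-\varepsilon\ge\frac7{16}.$$

Hence $\|r_{L+L'}-r_L\|^2>L'/6$ for large $L$. By (21), $\|r_{L+L'}\|^2-\|r_L\|^2\le\alpha L'$. The best constant in (6) is therefore larger than $1/(6\alpha)$.

## Appendix C: Proof of Theorem 3

**Sufficiency.** Let $C$ be the supremum in (8). Fix $n$, and let $j$ be the smallest element of $\mathbb N\setminus S_n$. Then $S_n=[0,j)\cup A$, where $A$ lies above $j$ and has at most $K_n$ blocks.

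Write $j=\sigma(k)$, so that $k\ge n+1\ge j$, and let $m=k+d_k$. By monotonicity,

$$\max S_n\le n+d_n<m,\qquad m-j\le2d_k,\qquad m\ge k+1,\qquad K_n\le K_k .$$

In particular, $A\subset[j,m)$. Let $q=\lfloor j/2\rfloor$, so that $m-q\ge m/2$. We apply Theorem 1 to the pursuit that starts from $R^qf$. Since $P_{\mathbf V}R^qf=R^qf-P_{\mathbf W}f$,

$$\Big\|\sum_{i\in A}h_i\Big\|^2\le\frac{8K_k}{\alpha}\Big(\frac{4d_k}{k+1}\Big)^{\alpha/2}\|P_{\mathbf V}R^qf\|^2\le\frac{16C}{\alpha}\|R^qf-P_{\mathbf W}f\|^2 .$$

Because $\sigma$ is a permutation, $j$ and $q$ tend to infinity with $n$. By (4), the sum over $A$ tends to $0$ and the sum over $[0,j)$ tends to $P_{\mathbf V}f$. This proves (9).

**Necessity.** If (8) fails, then for each $j\ge1$ there are arbitrarily large integers $n_j$ such that

$$K_{n_j}\Big(\frac{d_{n_j}}{n_j+1}\Big)^{\alpha/2}\ge j^4 .$$

Let $m_j=2(n_j+1)$. Apply Theorem 2 to the window $[m_j-d_{n_j},m_j)$, with $K=K_{n_j}$. We obtain a space $\mathbf H_j$, a finite dictionary $\mathcal D_j$, a vector $f_j$ that we scale to norm $1/j$, a pursuit and a set $A_j$. The sum of the terms indexed by $A_j$ has a squared norm at least $c_\alpha j^2/\sqrt2$.

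Let $\lambda_j>0$ be the first amplitude of this pursuit. It is the smallest of the first $m_j$ amplitudes, so (3) gives $\lambda_j\le m_j^{-1/2}$. By choosing the $n_j$ successively large enough, we can make $(\lambda_j)$ decreasing. By (2), we also have $|f_j|_{\mathcal D_j}\le\lambda_j/\alpha$.

Let $\mathbf H=\bigoplus_j\mathbf H_j$, $\mathcal D=\bigcup_j\mathcal D_j$ and $f=\sum_jf_j$. We define a pursuit of $f$ in stages. Stage $j$ has two parts.

1. As long as some vector of $\mathcal D_1\cup\dots\cup\mathcal D_{j-1}$ has an inner product with the residue of modulus larger than $\lambda_j$, we select a best vector in this finite set. Each selection removes an energy larger than $\lambda_j^2$, so this part terminates.
2. We then perform the first $m_j$ iterations of the pursuit of $f_j$.

Let us verify (1). Every amplitude in stage $j$ is at least $\lambda_j$, and every untouched component $f_i$, $i\ge j$, satisfies $|f_i|_{\mathcal D_i}\le\lambda_j/\alpha$. In the first part, the selection is optimal among the earlier dictionaries. In the second part, their inner products have modulus at most $\lambda_j$, and (1) holds within $\mathcal D_j$ by construction. All selections therefore satisfy (1) for $\mathcal D$.

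Let $I_j$ and $A_j'$ be the positions, in this combined pursuit, of the window $[m_j-d_{n_j},m_j)$ and of $A_j$. The blocks $I_j$ are disjoint. Since $d_{n_j}\le n_j+1$, all elements of $I_j$ are larger than $n_j$.

On $I_j$, let $\sigma$ list first the elements of $A_j'$ and then those of $I_j\setminus A_j'$, each in increasing order. Elsewhere, let $\sigma$ be the identity. For $n\in I_j$, we have $|\sigma(n)-n|<d_{n_j}\le d_n$, and $S_n$ has at most $K_{n_j}\le K_n$ gaps. For all other $n$, the set $S_n$ has no gap. Hence $\sigma$ is of type $(d,K)$.

The sum over $A_j'$ is a difference of two partial sums of the rearranged series, and its norm tends to infinity with $j$. These partial sums are therefore unbounded. ∎
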